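# A Direct Proof of the Error Bound for Progressive State Space Disaggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

State aggregation shrinks a Markov Decision Process at the price of an error that must be certified without knowing the optimal solution. Forghieri, Castel, Hyon and Le Pennec (2024) bound this error, for any partition, by two computable terms. Their proof invokes the Bellman residual inequality, which is usually derived from the optimal Bellman equation and the contraction of the Bellman operator. We prove the same theorem, with the same constants, using none of these three results. The proof starts from the definition of the value function and sums one inequality over time. It also gives the policy and Q-value versions of the bound, as well as a version for total rewards. The summation technique is classical, and our contribution is to show that it makes the rest of the usual argument unnecessary.

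## Introduction

A large Markov Decision Process (MDP) can be approximated by grouping its states into regions and storing one value per region. The progressive disaggregation method of Forghieri et al. (2024) refines these regions while it computes. Its stopping rule and its accuracy guarantee both come from their Theorem 1, which bounds the distance from a piecewise constant function to the optimal value function.

The published proof is brief because it quotes the Bellman residual inequality. Behind that inequality lies the fixed point theory of discounted MDPs. One shows that the optimal Bellman operator contracts, obtains a fixed point, identifies it with the optimal value by summing along policies, and finally estimates the distance to it. We observe that the third step suffices if the residual is carried through the sum. Indeed, any function becomes exactly the optimal value function once its residual is subtracted from the rewards.

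We begin with the definitions. We then prove the bound, compare the proof with the known ones, and give its variants. We finish by recovering the convergence guarantee of the algorithm.

**Related Works** Bounds based on the Bellman residual go back at least to MacQueen (1966). Williams and Baird (1993) apply them to greedy policies, Munos (2007) gives componentwise versions, and Hansen (2011) reviews and extends their analogues for stochastic shortest paths. The contraction proof of the residual inequality remains in current use (Lee and Yang 2026). For aggregation, Tsitsiklis and Van Roy (1996) bound the error by the variation of the unknown optimal value within regions. Li and Bertsekas (2025) extend that result using monotonicity and contraction. Rosas (2026) gives a two-term bound similar in form to the one studied here, with a different abstraction term.

The closest earlier argument is the textbook verification that a solution of the optimal Bellman equation equals the optimal value (Puterman 2014, Section 6.2), and our proof adapts it. The same telescoping sum underlies reward shaping (Ng, Harada, and Russell 1999), the performance difference lemma (Kakade and Langford 2002), and the Bellman error analysis of Xie and Jiang (2020). The span estimate that opens our proof is the one used by Forghieri et al. (2024).

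## Problem Setup

Absolute values, maxima and inequalities of vectors are taken entry by entry. A scalar added to a vector is added to each entry.

**Markov Decision Processes** Let $\langle \mathcal S,\mathcal A,T,R,\gamma\rangle$ be a finite MDP with transition probabilities $T(s,a,s')$ and real rewards $R(s,a)$. The bound divides by $1-\gamma$, so we take $0<\gamma<1$ except in Proposition 1.

A policy $\pi:\mathcal S\to\mathcal A$ has reward vector $R^\pi(s)=R(s,\pi(s))$ and stochastic matrix $T^\pi(s,s')=T(s,\pi(s),s')$. Its expected discounted return and the optimal value function are, by definition,

$$V^\pi=\sum_{t\ge0}(\gamma T^\pi)^tR^\pi,\qquad V^*=\max_\pi V^\pi .$$

For any vector $f$, each entry of $(T^\pi)^tf$ is an average of entries of $f$. Such series therefore converge absolutely, with

$$\sum_{t\ge0}\big|(\gamma T^\pi)^tf\big|\le\frac{\|f\|_\infty}{1-\gamma}.\tag{1}$$

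**Dynamic Programming** The Bellman operators are $\mathcal T^\pi V=R^\pi+\gamma T^\pi V$ and

$$(\mathcal T^*V)(s)=\max_{a\in\mathcal A}\Big(R(s,a)+\gamma\sum_{s'}T(s,a,s')V(s')\Big).$$

A policy is *greedy* for $V$ if it selects a maximizing action in every state. One exists because $\mathcal A$ is finite.

**State Abstraction** Let $\mathcal S=\bigsqcup_{k=1}^K S_k$ be a partition. Each region $S_k$ carries nonnegative weights $\omega_k$ that sum to 1. We set

$$(\Pi V)(s)=\sum_{s'\in S_k}\omega_k(s')V(s')\quad\text{for } s\in S_k,\qquad \operatorname{Span}_{S_k}(V)=\max_{S_k}V-\min_{S_k}V.$$

A function is *piecewise constant* if it is constant on every region.

## Error Bound for Progressive Disaggregation

The following statement is Theorem 1 of Forghieri et al. (2024). They assume that $\tilde V$ is piecewise constant, although neither their proof nor ours needs this.

**Theorem 1** (Error Bound for Any Partition)**.** *For every $\tilde V\in\mathbb R^{\mathcal S}$,*

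$$\|\tilde V-V^*\|_\infty\le\frac{\delta}{1-\gamma},\qquad\text{where}\quad \delta=\max_{1\le k\le K}\operatorname{Span}_{S_k}(\mathcal T^*\tilde V)+\|\tilde V-\Pi\mathcal T^*\tilde V\|_\infty .$$

The proof subtracts the residual from the rewards and sums over time.

*Proof.* Let $d=\mathcal T^*\tilde V-\tilde V$. On each region, $\mathcal T^*\tilde V$ differs from its average $\Pi\mathcal T^*\tilde V$ by at most its span, so $|d|\le\delta$.

By the definition of $\mathcal T^*$, every policy $\pi$ satisfies

$$R^\pi-d\;\le\;\tilde V-\gamma T^\pi\tilde V,\tag{2}$$

with equality if $\pi$ is greedy for $\tilde V$. Multiply by the nonnegative matrix $(\gamma T^\pi)^t$ and sum over $t\ge0$. The right side telescopes, which gives

$$V^\pi-\sum_{t\ge0}(\gamma T^\pi)^td\;\le\;\tilde V,\tag{3}$$

again with equality if $\pi$ is greedy. By (1), the sum in (3) has absolute value at most $\frac{\delta}{1-\gamma}$. Hence $V^\pi\le\tilde V+\frac{\delta}{1-\gamma}$ for every policy, and $V^\pi\ge\tilde V-\frac{\delta}{1-\gamma}$ for a greedy one. Taking the maximum over $\pi$ proves the theorem. □

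The same two inequalities show that a greedy policy is within $\frac{2\delta}{1-\gamma}$ of optimal.

**Comparison with Known Proofs** The original proof combines the estimate $|d|\le\delta$ with the quoted inequality $\|V-V^*\|_\infty\le\|V-\mathcal T^*V\|_\infty/(1-\gamma)$. Starting from the definitions, the standard derivation of that inequality has four steps.

1. Prove that $\mathcal T^*$ is a $\gamma$-contraction.
2. Obtain a fixed point from Banach's theorem.
3. Identify the fixed point with $\max_\pi V^\pi$ by summing along policies.
4. Rearrange $\|V-V^*\|_\infty\le\|V-\mathcal T^*V\|_\infty+\gamma\|V-V^*\|_\infty$.

Step 3 is the passage from (2) to (3) with $d=0$. Keeping $d$ costs one use of the geometric series (1), which is already needed to define $V^\pi$, and it removes steps 1, 2 and 4.

The other familiar derivations also rely on optimality theory. The monotonicity proof needs value iteration to converge to $V^*$. Proofs that examine a state of largest error, or that compare $\mathcal T^*V$ with $\mathcal T^*V^*$ componentwise, start from $V^*=\mathcal T^*V^*$. Our proof never applies $\mathcal T^*$ to $V^*$, and it does not assume that one policy is optimal in all states at once.

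The simplification is thus in the complete argument. For a reader who takes the fixed point theory as given, the original proof is about as short on the page as ours.

**Policy and Q-Value Versions** Define a stochastic matrix on state-action pairs by $P^\pi((s,a),(s',a'))=T(s,a,s')\mathbb 1_{a'=\pi(s')}$. The Q-values and their optimal Bellman operator are

$$Q^\pi=\sum_{t\ge0}(\gamma P^\pi)^tR,\qquad Q^*=\max_\pi Q^\pi,$$

$$(\mathcal T_Q^*Q)(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')\max_{a'}Q(s',a').$$

On Q-values, $\Pi$ averages over each set $S_k\times\{a\}$, and $\operatorname{Span}_{S_k}$ is taken over $S_k\times\mathcal A$. The next statement spells out Corollary 1 of Forghieri et al. (2024).

**Corollary 1.** *For every policy $\pi$, every $\tilde V\in\mathbb R^{\mathcal S}$ and every $\tilde Q\in\mathbb R^{\mathcal S\times\mathcal A}$,*

$$(1-\gamma)\|\tilde V-V^\pi\|_\infty\le\max_k\operatorname{Span}_{S_k}(\mathcal T^\pi\tilde V)+\|\tilde V-\Pi\mathcal T^\pi\tilde V\|_\infty,$$

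$$(1-\gamma)\|\tilde Q-Q^*\|_\infty\le\max_k\operatorname{Span}_{S_k}(\mathcal T_Q^*\tilde Q)+\|\tilde Q-\Pi\mathcal T_Q^*\tilde Q\|_\infty.$$

*Proof.* The first bound is Theorem 1 for the one-action MDP with rewards $R^\pi$ and transitions $T^\pi$.

For the second, let $d=\mathcal T_Q^*\tilde Q-\tilde Q$. As before, $|d|$ is at most the right side of the bound. Every policy $\pi$ satisfies $R-d\le\tilde Q-\gamma P^\pi\tilde Q$, with equality when $\pi(s)$ maximizes $\tilde Q(s,\cdot)$ for all $s$. This is (2) on $\mathcal S\times\mathcal A$, and the rest of the proof applies with $P^\pi$ in place of $T^\pi$. □

**Total Reward** Discounting entered only through (1), so the proof also works for $\gamma=1$ when the process terminates. The result is an aggregated form of the shortest path bounds reviewed by Hansen (2011).

**Proposition 1.** *Let $\gamma=1$. Let $G\subseteq\mathcal S$ be a set of states that no action can leave and on which all rewards vanish. Suppose that the expected time to reach $G$ is at most $H<\infty$ for every policy and initial state. If $\tilde V$ vanishes on $G$, then $\|\tilde V-V^*\|_\infty\le H\delta$.*

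*Proof.* The vector $\sum_{t\ge0}(T^\pi)^t\mathbb 1_{\mathcal S\setminus G}$ lists the expected times to reach $G$. Hence $\sum_{t\ge0}|(T^\pi)^tf|\le H\|f\|_\infty$ whenever $f$ vanishes on $G$. The vectors $R^\pi$, $\tilde V$ and $d=\mathcal T^*\tilde V-\tilde V$ all vanish there, so this estimate replaces (1) in the proof of Theorem 1. □

## Convergence Property

For completeness, we recover Proposition 7 of Forghieri et al. (2024). The deduction from Theorem 1 follows theirs.

**Formulation** Write $\delta=\sigma+\rho$, where $\sigma$ is the span term and $\rho=\|\tilde V-\Pi\mathcal T^*\tilde V\|_\infty$. Both are evaluated for the current function and partition. Given $\epsilon>0$, Progressive Disaggregation Value Iteration (PDVI) starts with one region and $\tilde V=0$. While $\sigma+\rho>2\epsilon$, it makes the following pass.

1. Split every region on which $\mathcal T^*\tilde V$ has span greater than $\epsilon$ into pieces on which it has span at most $\epsilon$.
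2. With the new partition, repeat $\tilde V\leftarrow\Pi\mathcal T^*\tilde V$ while $\rho>\epsilon$.

Both operations keep $\tilde V$ piecewise constant.

**Proposition 2** (Termination and Accuracy of PDVI)**.** *PDVI stops after at most $|\mathcal S|$ passes, each of finite length. Its output satisfies $\|\tilde V-V^*\|_\infty\le\frac{2\epsilon}{1-\gamma}$. Any two states $s,s'$ in the same final region satisfy $|V^*(s)-V^*(s')|\le\frac{4\epsilon}{1-\gamma}$.*

*Proof.* An average or a maximum changes by no more than the largest change in its arguments. Hence $\|\Pi\mathcal T^*U-\Pi\mathcal T^*W\|_\infty\le\gamma\|U-W\|_\infty$ for all $U,W$. Taking $U=\tilde V$ and $W=\Pi\mathcal T^*\tilde V$ shows that each update in step 2 multiplies $\rho$ by at most $\gamma$. Every pass therefore ends, with $\rho\le\epsilon$.

Any pass after the first thus begins with $\sigma>\epsilon$ and increases the number of regions. This can happen at most $|\mathcal S|-1$ times.

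At termination $\delta\le2\epsilon$, so Theorem 1 gives the first bound. The second follows because $V^*(s)$ and $V^*(s')$ both lie within $\frac{2\epsilon}{1-\gamma}$ of the common value $\tilde V(s)=\tilde V(s')$. □

## Conclusion

The error bound behind progressive disaggregation follows from the definition of the return, a span estimate and one telescoping sum. The same sum handles policy evaluation, Q-values and terminating total-reward problems. We used contraction only to show that the inner loop of PDVI ends. It plays no part in certifying the accuracy of the output.
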